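# HOW WELL CAN A LEARNING ALGORITHM BE CALIBRATED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Arthur (1990) fitted a reinforcement algorithm to human choices in bandit experiments, found a constant step size of order $1/C$, and called for longer and richer experiments. This paper determines how much experiments can reveal about a subject who follows that constant-step algorithm. We take $C$ to be large, allow unlimited trials, and assume that payoffs lie in $[0,b]$ with conditional means at least $a$, where $0<a<b$.

In every stationary $N$-armed bandit, the Fisher information about $\log C$ is at most of order $C\log\min(N,C)$. This order is attained when all arms pay the same and are initially equally likely. If payoffs may respond to past choices, the largest attainable information has exact order $C^{-2}e^{\kappa C}$, for an explicit $\kappa=\kappa(a,b)>0$. The melioration schedule that Arthur used only to check his calibration already yields information exponential in $C$.

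## INTRODUCTION

An economic model populated by calibrated agents inherits the errors of the calibration. We usually expect such errors to shrink if we watch our subjects for longer. But a learner is an awkward object to measure. As it learns it stops varying its behavior, and once it has settled on an action it tells us almost nothing more about how it learns.

Arthur (1990) met this problem in one of the first calibrations of a learning algorithm in economics. His algorithm has a parameter $C$, the inverse of its speed, and a deceleration parameter $\nu$. From Robillard's two-armed bandit data he obtained $C=31.1$ and $\nu=0$. He regarded the data as a stopgap, and asked for longer sessions, a wider range of payoffs, and more alternatives. He then checked the fitted algorithm against an experiment of Herrnstein and coauthors, in which payoffs depend on recent choices.

How much would the experiments on Arthur's list improve the calibration? And what is the most that any experiment could achieve?

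The later theory of this algorithm is mainly about where and how fast it converges.[1] Recovery of learning parameters is usually assessed by simulation (Salmon, 2001; Wilson and Collins, 2019). The closest theoretical work is that of Aubert, Lehéricy and Reynaud-Bouret (2023), on a different algorithm, Exp3, with fixed losses. In a special two-armed problem they show that a constant learning rate cannot be estimated at a polynomial rate in the number of trials. For slow learners in that problem they bound the relative error by the fourth root of the learning rate, and leave the tightness of this bound open. For Arthur's algorithm we obtain matching upper and lower bounds on the information, for any number of actions and with the experiment itself optimized. I know of no earlier bounds of this kind.

Section 2 derives an exact recursion for the information in a trial. Section 3 shows that all bandit experiments are subject to a common ceiling, which more alternatives raise only logarithmically. Section 4 shows that feedback from choices to payoffs raises the ceiling exponentially, and finds its new height up to a constant factor. Proofs are in the Appendix.

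[1] See Norman (1968), Lamberton, Pagès and Tarrès (2004), Lamberton and Pagès (2005), and Hopkins and Posch (2005). Guo et al. (2021) study the related problem of inferring an agent's rewards from its exploration.

## 2. THE ALGORITHM AS A STATISTICAL MODEL

### A. Subjects and Experiments

A subject has $N\ge2$ actions and a known, strictly positive initial probability vector $p_0$. At trial $t=0,1,\dots$ it draws an action $A_t$ from $p_t$, receives a payoff $B_t$, and sets

$$p_{t+1}=p_t+\gamma_t\,(e_{A_t}-p_t),\qquad \gamma_t=\frac{B_t}{C+B_t}, \tag{1}$$

where $e_j$ is the $j$th unit vector. This is Arthur's algorithm. Its two-parameter version replaces $C$ by $C(t+1)^\nu$. We work at his calibrated value $\nu=0$.

An *experiment* is a rule that gives the distribution of $B_t$ as a function of $A_t$ and the earlier record of actions and payoffs. The rule is held fixed when the unknown $C$ varies. In a *bandit experiment* the distribution depends on $A_t$ alone. Fix $0<a<b$ and assume

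**(A)** $\quad 0\le B_t\le b\quad$ and $\quad E[B_t\mid A_t,\text{ earlier record}]\ge a$.

Some floor on mean payoffs is necessary. An experimenter who could withhold payoffs altogether could freeze $p_t$ and measure it at leisure.

Below, $c$ and $K$ are positive constants that may change from line to line. "Large $C$" means $C\ge C_0$. Unless stated otherwise, $c$, $K$ and $C_0$ depend only on $a$ and $b$, and not on $N$, $p_0$ or the experiment.

### B. Information

Given the record, $p_t$ is a smooth function of $C$. Put

$$h_t(j)=-\frac{\partial\log p_t(j)}{\partial\log C},\qquad F_t=\sum_j p_t(j)\,h_t(j)^2 .$$

Then $h_0=0$ and $\sum_jp_t(j)h_t(j)=0$. The likelihood of $T$ trials is $\prod_{t<T}p_t(A_t)$ times a factor free of $C$, so the score is a sum of martingale differences. The Fisher information about $\log C$ in $T$ trials, and in an unlimited session, is therefore

$$I_T=E\sum_{t<T}F_t,\qquad I=E\sum_{t\ge0}F_t . \tag{2}$$

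With $n$ independent subjects, $1/(nI_T)$ is the usual efficiency bound for the variance of an estimate of $\log C$.

### C. Dynamics of the Information

Drop the time index, and let a prime denote the value at the next trial. Suppose action $i$ is chosen. Differentiating (1) gives

$$h'(j)=h(j)-\gamma\quad(j\ne i),\qquad h'(i)=\lambda\,(h(i)-\gamma)+(1-\lambda)(1-\gamma), \tag{3}$$

where $\lambda=(1-\gamma)p(i)/p'(i)$.

Picture a mass $p(j)$ at each point $h(j)$. A trial shrinks these masses by the factor $1-\gamma$, shifts them by $-\gamma$, and adds a new mass $\gamma$ at the point $1-\gamma$. The second moment is then $(1-\gamma)(F+\gamma)$. Finally the new mass merges with that of action $i$ at their center of gravity. This lowers the second moment by $\gamma(1-\gamma)(1-h(i))^2p(i)/p'(i)$. Hence

$$F'=(1-\gamma)\Big[F+\gamma\big(2h(i)-h(i)^2\big)+\gamma\,\omega(i)\big(1-h(i)\big)^2\Big],\qquad \omega(i)=\frac{\gamma(1-p(i))}{p(i)+\gamma(1-p(i))}. \tag{4}$$

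Writing $u(j)=p(j)h(j)$, we also have, on every record,

$$F\le1,\qquad |u(j)|\le1,\qquad \log p(j)-1\le h(j)\le1, \tag{5}$$

$$u'=(1-\gamma)(u+p'-p). \tag{6}$$

Equation (6) restates (3). The bounds (5) follow by induction. We have $F'\le(1-\gamma)(F+\gamma)\le1$ and $u(j)^2\le F$, and (3) preserves $h\le1$. For the lower bound on $h$, use $-\gamma\ge\log(1-\gamma)$ when $j\neq i$, and $h'(i)\ge\lambda(\log(\lambda p'(i))-1)\ge\log p'(i)-1$.

## 3. CALIBRATION AGAINST BANDIT EXPERIMENTS

The first result covers every stationary bandit that satisfies (A), whatever its length, payoff distributions or number of alternatives.

**Theorem 1.** *In every bandit experiment satisfying (A), for every $p_0$ and all large $C$,*

$$I\le K\,C\log\min(N,C).$$

*The Fisher information about $\nu$ at $\nu=0$ obeys the same bound multiplied by $\log^2C$.*

**Corollary.** *Let $n$ independent subjects with a common parameter be observed forever, in bandit experiments that satisfy (A) and have at most $N$ actions. For every large $C$ there is a $\tilde C\in(C,2C]$ such that every estimator errs by at least*

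$$c\sqrt{\frac{C}{n\log\min(N,C)}}$$

*with probability at least $1/4$, under one of the two values $C$ and $\tilde C$.*

There are two sources of information in (4). One is the subject's drift toward better actions, which yields at most order $C$ in all. The other is its response to its own random choices, which yields order $1/C$ per trial for each action still in use. The main work is to show that no assignment of stationary payoffs keeps $m$ actions in use for much more than $C^2/m$ trials.

The ceiling is reached by an experiment in which there is nothing to learn.

**Theorem 2.** *Let every action pay the same constant $\phi\in[a,b]$, and let $C\to\infty$.*

*(i) For fixed $N$ and $p_0$, $\;I\sim (C/\phi)\,H(p_0)$, where $H(p)=-\sum_jp(j)\log p(j)$.*

*(ii) For uniform $p_0$, $\;I\sim(C/\phi)\log\min(N,C)$, uniformly in $N\ge2$.*

So in this experiment the subject's initial entropy is a stock, which is converted into information at the rate $C/\phi$ until it is used up.

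*Example.* Take two equally likely actions, unit payoffs and $C=31.1$. The leading term in Theorem 2 is $21.6$. This corresponds to a standard error for $C$ of about $6.7/\sqrt n$, however long the $n$ subjects are watched. The figure is only illustrative, since the theorem is asymptotic.[2]

[2] Two of Robillard's seven experiments satisfy (A). In the other five, one of the two actions never pays. The remark after the proof of Theorem 1 shows that $I\le KC$ there too, given equal initial probabilities.

## 4. FEEDBACK, MELIORATION, AND THE BEST EXPERIMENT

An experimenter who reacts to the subject's choices can postpone lock-in by rewarding whichever action is falling out of favor. To measure how well this can work, define

$$\Xi(x,\theta)=\int_0^a e^{\theta xs}\,ds-\int_0^b e^{-\theta(1-x)s}\,ds,\qquad 0\le x\le1 .$$

This function has a positive derivative in $\theta$, is negative at $\theta=0$, and is positive for large $\theta$. It therefore has a unique root $\theta(x)$, which is positive and smooth on $[0,1]$. Put

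$$\Theta(x)=\int_0^x\theta(y)\,dy,\qquad \kappa=\Theta(1/2).$$

The *balancing experiment* has two actions and $p_0=(\frac12,\frac12)$. The experimenter runs (1) on the record with a guess $C^\circ$ in place of $C$. The action that this calculation makes less probable pays $b$ and the other pays $a$, with ties broken arbitrarily.

**Theorem 3.** *Let $C$ be large.*

*(i) Every experiment satisfying (A), with any $N$ and $p_0$, has $I\le K\,C^{-2}e^{\kappa C}$.*

*(ii) The balancing experiment with $|C^\circ-C|\le1$ has $I\ge c\,C^{-2}e^{\kappa C}$.*

Once feedback is allowed, then, extra alternatives gain at most a constant factor. Large prizes have a limited effect on the exponent as well. Substitution shows that $\Xi>0$ at $\theta=-\log(1-x)/(ax)$. Whatever $b$ may be, it follows that

$$\kappa<\frac1a\int_0^{1/2}\frac{-\log(1-x)}{x}\,dx<\frac{0.583}{a}.$$

The balancing experiment needs a good guess at $C$, but an exponential gain is available without one. Fix a window length $w$. Let $k$ be the number of times action 1 was chosen in the last $w$ trials, with the window initially filled by a fixed fictitious history. A *melioration schedule* pays $\Phi_i(k)\in[a,b]$ for action $i\in\{1,2\}$, where

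$$\Phi_1(0)>\Phi_2(0),\qquad \Phi_2(w)>\Phi_1(w).$$

That is, an action absent from the window pays more than its rival. The schedule of Herrnstein and coauthors reported by Arthur has this form, with $w=20$, $\Phi_1(k)=3^{1.9-3k/20}$ and $\Phi_2(k)=3^{0.8-4.6(1-k/20)}$.

**Theorem 4.** *Fix a melioration schedule, let $p_0=(\frac12,\frac12)$, and allow constants to depend on the schedule. Then $I\ge e^{cC}$ for large $C$.*

*Moreover, suppose $C$ is known to lie in $[C_*,2C_*]$, with $C_*$ large. For $2\le T\le e^{cC_*}$, a least-squares estimator based on $T$ trials of one subject satisfies*

$$|\hat C-C|\le K\,C^{5/2}/\sqrt T$$

*with probability at least $1-e^{-cC}$.*

A single subject on a melioration schedule can thus be calibrated with exponentially small error. In a two-armed bandit the error remains at least of order $\sqrt C$.

## 5. CONCLUSIONS

For slow constant-step learners under (A), the improvements Arthur asked for have a limited return. No choice of session length or stationary payoffs gives more than order $C$ units of information per subject with two actions. More actions contribute a factor of at most order $\log C$. Frequency-dependent payoffs remove this ceiling. When long sessions are possible, this suggests reversing Arthur's procedure: calibrate on the melioration experiment and validate on the bandits.

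These results have limits. They assume that the subject follows (1) exactly. The constants $K$ and $C_0$ have not been evaluated, and learners with $\nu>0$ are not treated. Also, $I_T\le T$ by (5), so collecting exponentially much information takes exponentially many trials. The practical value of feedback is that additional trials keep contributing long after a bandit experiment would have been exhausted.

## APPENDIX

Write $E_t$ for expectation given the record before trial $t$, and $\Delta$ for a one-trial increment. The *drift* of a process $X$ is $E_t\Delta X$. Put $\mu=a/(C+b)$. By (A), $\gamma\le b/C$ and $E_t[\gamma\mid A_t]\ge\mu$.

### Proof of Theorem 1

We need three lemmas. The first holds in every experiment, conditionally on any past.

**Lemma 1.** *Let action $j$ currently have probability $x$.*

*(i) It is ever chosen with probability at most $x/\mu$.*

*(ii) It is chosen within $\lceil C\rceil$ trials with probability at least $c\min(1,Cx)$.*

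*(iii) If $x\le1/2$, it is never chosen with probability at least $e^{-2x/\mu}$.*

*Proof.* Call the current trial $0$. For (i), sum over $t$ the inequality

$$E[\,p_t(j);\ j\text{ not chosen before }t\,]\le(1-\mu)^tx. \tag{7}$$

For (ii), note that $p_t(j)\ge(1-b/C)^tx\ge cx$ for $t\le\lceil C\rceil$. For (iii), the process $\mathbf 1\{j\text{ not chosen before }t\}\,e^{-2p_t(j)/\mu}$ is a submartingale. This follows from Jensen's inequality and the fact that $(1-y)e^{2y}\ge1$ on $[0,\frac12]$. ◊

Given a constant $L$, call an action *weak* if its probability is at most $L/C$, and *strong* otherwise. An action *retires* at the last trial on which it is chosen. Just after a weak action is chosen, its probability is at most $(L+b)/C$. By (iii), for large $C$,

$$\text{each choice of a weak action is its last, with conditional probability at least }c_L>0. \tag{8}$$

The next lemma says that two actions of small combined probability cannot both stay strong for long. The bound does not depend on the gap between their payoffs.

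**Lemma 2.** *There is a constant $L$ with the following property. In a bandit experiment take two actions $i,j$. Let $P_t=p_t(i)+p_t(j)$, and let $\sigma$ be the first trial at which one of them is weak. For all $s>0$ and all integers $\tau\geq 1$,*

$$E\,\#\{t<\min(\sigma,\tau):P_t\le s\}\le KC^2s+\tau/8 .$$

*Proof.* Label the actions so that their mean payoffs satisfy $\phi_i\ge\phi_j$. Put

$$x=p(i)/P,\qquad z=x(1-x),\qquad r=1/(C^2P),\qquad\delta=(\phi_i-\phi_j)/C .$$

Choose $M\ge1$ with $Ma^2/(8e)\ge b^2+1$, and let $L=4Mb$.

Write $g=B/(CP+B)$. Then $\Delta x$ equals $(1-x)g$ if $i$ is chosen, $-xg$ if $j$ is chosen, and $0$ otherwise. Note that $0\le B/C-Pg\le b^2r$. Before $\sigma$ we have $CP\min(x,1-x)>L$, and so

$$|E_t\Delta x-\delta z|\le b^2rz,\qquad E_t(\Delta x)^2\ge a^2rz/4,\qquad|\Delta x|\le z/(2M).$$

The second derivative of $\sqrt{x(1-x)}$ is $-z^{-3/2}/4$. Taylor's formula therefore gives, for some constant $c_1\in(0,1]$,

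$$E_t\Delta e^{Mx}\ge(\delta+r)z,\qquad E_t\Delta\sqrt z\le\tfrac12(\delta+b^2r)\sqrt z-2c_1r/\sqrt z .$$

Put $r_0=1/(C^2s)$ and $z_0=r_0/(\delta+r_0)\le1$. Since $\delta z_0\le r_0$, the arithmetic–geometric mean inequality gives

$$\tfrac12\delta\sqrt{z_0z}\le c_1r_0/8+K\delta z .$$

Treating $z\le2c_1/b^2$ and $z>2c_1/b^2$ separately gives

$$\tfrac12b^2r\sqrt{z_0z}\le c_1r\sqrt{z_0/z}+Krz .$$

So for a large constant $\Lambda$, the process $W=\sqrt{z_0z}-\Lambda e^{Mx}$ satisfies, before $\sigma$,

$$E_t\Delta W\le c_1r_0/8-(\delta+r)z-c_1r\sqrt{z_0/z}.$$

Suppose $P\le s$, so that $r\ge r_0$. If $z\ge z_0$, then $(\delta+r)z\ge r_0$. If $z<z_0$, then $r\sqrt{z_0/z}\ge r_0$. Hence

$$E_t\Delta W\le c_1r_0\big(\tfrac18-\mathbf 1\{P\le s\}\big).$$

Sum this up to $\min(\sigma,\tau)$ and use $|W|\le K$. ◊

In a bandit experiment $p_t$ is a Markov chain. Let $1+R(p)$ be the expected number of distinct actions ever chosen, starting from $p$. Thus $R(p)=\sum_j\Pr(A_0\ne j,\ j\text{ is chosen later})$. By Lemma 1,

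$$1+R\le\min(N,1/\mu),\qquad D(p):=\sum_j(1-p(j))\min(1,Cp(j))\le KR(p). \tag{9}$$

**Lemma 3.** *In a bandit experiment,*

$$\sum_tER(p_t)\le KC^2\log(1+R(p_0)),\qquad ER(p_t)\le KCe^{-ct/C^2}.$$

*Proof.* Write $R=R(p_0)>0$. By the Markov property, $R-ER(p_t)$ is the expected number of retirements before trial $t$. In particular, $ER(p_t)$ is nonincreasing. We claim that, for a suitable constant $K_1$,

$$ER(p_{t^*})\le(1-c)R,\qquad t^*=\lceil K_1C^2/(1+R)\rceil . \tag{10}$$

Take $L$ from Lemma 2. By Lemma 1(ii) and (8), a weak action of probability $x$ retires within $\lceil C\rceil$ trials with probability at least $cCx$. Suppose there are initially $m$ strong actions, and that the weak ones have total probability $\pi$. Lemma 1(i) gives $R\le m-1+\pi/\mu$.

If $\pi/\mu\ge R/2$, the weak actions supply at least $cR$ expected retirements within $\lceil C\rceil$ trials.

Otherwise $m-1>R/2$. Form $k=\lfloor m/2\rfloor\ge(1+R)/5$ disjoint pairs of strong actions. At any trial, at most $k/4$ pairs have combined probability above $s=4/k$. By Lemma 2,

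$$\sum_{\text{pairs}}E\min(\sigma,\tau)\le k\tau/4+4KC^2+k\tau/8\le k\tau/2\qquad\text{for }\tau=\lceil32KC^2/k\rceil .$$

So the expected number of pairs with $\sigma<\tau$ is at least $k/2$. At $\sigma$, a newly weak member has probability at least $L/(2C)$. It retires within $\lceil C\rceil$ more trials with probability at least $c$. This gives at least $cR$ expected retirements within $\tau+\lceil C\rceil$ trials. Since $1+R\le KC$, both cases yield (10).

By (10) and Jensen's inequality,

$$\sum_{t<t^*}ER(p_t)\le KC^2\frac{R}{1+R}\le KC^2\Big[\log(1+R)-E\log(1+R(p_{t^*}))\Big].$$

Restart at $t^*$ and repeat, using the strong Markov property. The right sides telescope, which proves the first assertion. For the second, (10) shows that $ER(p_t)$ shrinks by the factor $1-c$ in every $\lceil K_1C^2\rceil$ trials. ◊

We now bound $F$. Since $\omega\le1$, equation (4) gives

$$F'\le(1-\gamma)F+2\gamma(1-\gamma)h(i)+\gamma\,\omega(i)\big(1+2|h(i)|\big).$$

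Let $m_j=E[\gamma\mid A_t=j]$, and let $V$ be the variance of $m_j$ when $j$ is drawn from $p$. The variance of $E[\gamma^2\mid A_t=j]$ under $p$ is at most $(b/C)^4\sum_jp(j)(1-p(j))\le KD/C^4$. As $h$ has mean zero, Cauchy–Schwarz bounds the conditional mean of the second term by

$$2\sqrt F\big(\sqrt V+K\sqrt D/C^2\big).$$

Next, $\omega(j)\le\bar\omega(j):=\min\{1,\ b(1-p(j))/(Cp(j))\}$, and $Q:=\sum_jp(j)\bar\omega(j)\le KD/C$. The conditional mean of the third term is at most $(b/C)(Q+2\sqrt{QF})$. Absorbing the factors $\sqrt F$ by the arithmetic–geometric mean inequality, we obtain

$$E_tF'\le(1-\mu/2)F+K\big(CV+D/C^2\big). \tag{11}$$

The process $\sum_jp(j)m_j$ lies in $[0,b/C]$ and has drift exactly $V$. (This is a form of Fisher's (1930) fundamental theorem of natural selection.) Hence $\sum_tEV_t\le b/C$. Summing (11), and using (9) and Lemma 3, gives

$$I\le KC^2\sum_tEV_t+\frac KC\sum_tED(p_t)\le KC\log\min(N,C).$$

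For the parameter $\nu$, define $h$ and $F$ by differentiating in $\nu$ at $0$, and put $\beta=\log(t+1)$. In (3) the shift $-\gamma$ and the new point $1-\gamma$ are multiplied by $\beta$. The bracket in (4) becomes

$$F+\gamma\big(2\beta h(i)-h(i)^2\big)+\gamma\,\omega(i)\big(\beta-h(i)\big)^2.$$

So (11) holds with its last term multiplied by $\beta^2$. For $t\le C^3$ we have $\beta^2\le K\log^2C$. The terms with $t>C^3$ contribute $O(1)$, by $V\le KD/C^2$ and the exponential bound in Lemma 3. ◊

*Remark.* Suppose $N=2$, $p_0=(\frac12,\frac12)$, action 1 satisfies (A), and action 2 never pays. Then $p_t(1)\ge\frac12$, so $E_t\gamma\ge\mu/2$, and (11) holds with $\mu$ halved. Also $ED(p_t)\le2C\,Ep_t(2)\le C(1-\mu/2)^t$. Hence $I\le KC$.

### Proof of the Corollary

This is the standard two-point argument (Tsybakov, 2009). Let $\bar I=KC\log\min(N,C)$ bound the information per subject on $[C,2C]$. Put $\varepsilon=(n\bar I)^{-1/2}$ and $\tilde C=Ce^\varepsilon$.

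For records of any finite length, the total variation distance between the two laws is at most

$$\tfrac12\int E|\text{score}|\;d\log C\le\tfrac12\,\varepsilon\sqrt{n\bar I}=\tfrac12 .$$

The bound passes to infinite records, since the finite records generate their $\sigma$-field. No estimator can then be within less than $(\tilde C-C)/2$ of the truth with probability above $3/4$ under both laws. Finally, $\tilde C-C\ge C\varepsilon$. ◊

### Proof of Theorem 2

Here $\gamma=\phi/(C+\phi)$ is constant. Put $\Gamma=C\log\min(N,C)$, and write

$$\langle X\rangle=E\sum_t\sum_jp_t(j)X_t(j).$$

By Theorem 1, $I=\langle h^2\rangle=O(\Gamma)$. Taking expectations in (4) gives

$$E_tF'=(1-\gamma)^2F+\gamma(1-\gamma)\sum_jp(j)\,\omega(j)(1-h(j))^2,$$

and summing over trials gives

$$I=\frac{1-\gamma}{2-\gamma}\,\big\langle\omega(1-h)^2\big\rangle . \tag{12}$$

Now let $L>b$ be an arbitrary constant. The quantity $\langle\mathbf 1_{\rm weak}\rangle$ is the expected number of choices of weak actions. Each action tried retires at most once, so (8) and (9) give

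$$\langle\mathbf 1_{\rm weak}\rangle\le K_L\min(N,C)=o(\Gamma), \tag{13}$$

uniformly in $N$. For strong actions, $\omega\le b/L$.

*The term $\langle\omega h^2\rangle$.* Fix $q\ge2$ and let $\zeta=(-h-q)_+$. In the picture following (3), merging cannot increase the mean of the convex function $\zeta^2$, and the new mass contributes nothing to it. Therefore

$$\sum_jp'\zeta'^2\le(1-\gamma)\sum_jp\,\big(\zeta+\gamma\mathbf 1\{h<1-q\}\big)^2\le(1-\tfrac\gamma2)\sum_jp\,\zeta^2+3\gamma\sum_jp\,\mathbf 1\{h<1-q\}.$$

Summing gives $\langle\zeta^2\rangle\le6I/(q-1)^2$. If $|h|>2q$, then $h<-2q$ by (5), and so $h^2\le4\zeta^2$. Hence

$$\langle\omega h^2\rangle\le(b/L)\,I+4q^2\langle\mathbf 1_{\rm weak}\rangle+24I/(q-1)^2 .$$

Since $L$ and $q$ are arbitrary, $\langle\omega h^2\rangle=o(\Gamma)$.

*The term $\langle\omega\rangle$.*[3] Each coordinate $x=p_t(j)$ is a bounded martingale with conditional variance $\gamma^2x(1-x)$. It therefore converges to $0$ or $1$. Its next value is either $(1-\gamma)x$ or $x^+=(1-\gamma)x+\gamma$.

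Let $f(x)=-(x+\gamma)\log(x+\gamma)$. Between these two values, $-f''$ lies between $1/(x^++\gamma)$ and $1/x^+$. So the expected decrease of $f$ lies between $0$ and $\gamma x\omega/2$. For a strong action it is at least $(1-b/L)\gamma x\omega/2$. The total expected decrease, over all actions and trials, is

$$H_\gamma=\sum_j\big[f(p_0(j))-f(0)\big]-\big[f(1)-f(0)\big]=\sum_jp_0(j)\int_0^1\log\frac{s+\gamma}{sp_0(j)+\gamma}\,ds .$$

Consequently

$$\frac{2H_\gamma}\gamma\le\langle\omega\rangle\le\frac{2H_\gamma}{\gamma(1-b/L)}+\langle\mathbf 1_{\rm weak}\rangle .$$

For fixed $p_0$, dominated convergence gives $H_\gamma\to H(p_0)$. For uniform $p_0$, the inequalities $s(1/N+\gamma)\le s/N+\gamma\le1/N+\gamma$ give $H_\gamma=\log\min(N,C)+O(1)$. Using the first fact for bounded $N$ and the second for $N\to\infty$, we get $H_\gamma\sim\log\min(N,C)$ uniformly in $N$.

In both cases (13) gives $\langle\omega\rangle=2H_\gamma/\gamma+o(\Gamma)$. By Cauchy–Schwarz, $\langle\omega|h|\rangle=o(\Gamma)$. So (12) yields $I=H_\gamma/\gamma+o(\Gamma)$. ◊

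[3] Entropy plays the same role in the classical formula for the mean fixation time of a neutral gene (Ewens, 2004). Norman (1971) developed the corresponding diffusion limit for learning models. The time scale in (10) is the one that Kingman's (1982) coalescent suggests for equal payoffs.

### Proof of Theorem 3

Exponential test functions were used for linear learning models by Norman (1968). Ours have a state-dependent exponent. Put $\psi_\pm(x)=\exp(-C\Theta(x)\mp Mx)$, and let

$$\ell_j=\big(b-E_t[B\mid A_t=j]\big)+\big(E_t[B\mid A_t\ne j]-a\big)\ge0 .$$

Thus $\ell_j$ measures how far the experimenter is from favoring $j$ as much as possible.

**Lemma 4.** *There is a constant $M$ such that, for large $C$ and $x=p(j)$,*

$$E_t\Delta\psi_+(x)\ge c\,x(1-x)\,(1/C+\ell_j)\,\psi_+(x). \tag{14}$$

*If $j$ pays exactly $b$ and all other actions pay exactly $a$, then*

$$E_t\Delta\psi_-(x)\le-(c/C)\,x(1-x)\,\psi_-(x). \tag{15}$$

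*Proof.* Write $\vartheta=\theta(x)\pm M/C$, and take $C$ so large that $M/C\le\frac12\min\theta$. If $j$ is chosen, $\psi_\pm$ is multiplied by $e^{-\vartheta(1-x)B}+O((1-x)/C)$. Otherwise it is multiplied by $e^{\vartheta xB}+O(x/C)$. The error constants do not depend on $M$. Hence

$$\frac{E_t\Delta\psi_\pm}{\vartheta\, x(1-x)\,\psi_\pm}=E_t\Big[\int_0^Be^{\vartheta xs}ds\;\Big|\;A_t\ne j\Big]-E_t\Big[\int_0^Be^{-\vartheta(1-x)s}ds\;\Big|\;A_t=j\Big]+O(1/C).$$

The first integral is convex in $B$, with slope at least $1$. The second has slope at least $c$ on $[0,b]$. So the difference of expectations is at least $\Xi(x,\vartheta)+c\ell_j$. Under the payoffs of (15) it equals $\Xi(x,\vartheta)$. Finally $\pm\Xi(x,\theta(x)\pm M/C)\ge cM/C$, which dominates the error when $M$ is large. ◊

**Part (i).** Call an action *small* if its probability is at most $2/5$, and *large* otherwise. Let $\rho$ be the total probability of the small actions. Call a trial a *duel* if there are two large actions and $\rho\le1/C$. At any other trial, either $\rho>1/C$ or there is exactly one large action. In both cases

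$$\sum_jp(j)(1-p(j))\le C\rho . \tag{16}$$

Call a quantity *negligible* if it is $O(e^{(\kappa-c)C})$ for some $c>0$. A power of $C$ times a negligible quantity is negligible.

*Step 1: small actions.* Let $\Psi=\sum_j(1-\psi_+(p(j)))$. Since $0\le1-\psi_+(x)\le\min(1,KCx)$, we have $0\le\Psi\le KC$. By (14), every summand has nonpositive drift, and

$$E_t\Delta\Psi\le-(c/C)\,e^{-C\Theta(2/5)}\rho .$$

So $E\sum_t\rho_t\le KC^2e^{C\Theta(2/5)}$, which is negligible.

*Step 2: duels are close to even.* At a duel, label the large actions so that $p(1)\le p(2)$. Put $k_j=C(p(j)-\frac12)$ and $k=-k_1\ge0$. Then $k-1\le k_2\le k$. We show that

$$E\sum_{\rm duels}(1+k^2)\le Ke^{\kappa C}. \tag{17}$$

Let

$$G=\sum_j\Big(\big|C(p(j)-\tfrac12)\big|^3-(C/2)^3\Big).$$

Then $|G|\le C^3$, and action $j$ contributes at most $KC^2p(j)(1-p(j))$ to the drift of $G$. By (16), the drift outside duels is at most $KC^3\rho$. The same bound covers the contribution of the small actions at a duel.

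For the large actions at a duel we have $|\Delta k_j|\le b$ and

$$E_t\Delta k_1=p(1)(1-p(1))(b-a-\ell_1)+O(1/C),\qquad E_t\Delta k_2=-E_t\Delta k_1+O(1/C).$$

By Taylor's formula, their contribution to the drift is at most

$$-6k^2E_t\Delta k_1+K(1+k)\le-c(1+k^2)+K\big(\ell_1k^2+\mathbf 1\{k\le k_0\}\big)$$

for some constant $k_0$.

The last term is offset by the drift of $\Psi$. First, $\psi_+(p(1))\ge ce^{-\kappa C}e^{ck}$. Second, $\ell_1+\ell_2=2(b-a)+O(1/C)$. Third, when $k\le k_0$, both $\psi_+(p(1))$ and $\psi_+(p(2))$ are at least $ce^{-\kappa C}$. So at a duel (14) gives

$$E_t\Delta\Psi\le-ce^{-\kappa C}\big(\ell_1k^2+\mathbf 1\{k\le k_0\}\big).$$

For a large constant $K_2$, the process $G+K_2e^{\kappa C}\Psi$ therefore has drift at most

$$-c(1+k^2)\mathbf 1_{\rm duel}+KC^3\rho .$$

This process is never below $-C^3$. At the first duel, if there is one, $\Psi\le2+KC\rho\le K$. Summing from that trial and using Step 1 proves (17).

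*Step 3: information from small actions.* Let $J=\sum_{j\text{ small}}p(j)h(j)^2$. Until an action is first chosen, $|h_t(j)|\le tb/C$. By (7), all such terms contribute at most $KC$ to $E\sum_tJ_t$.

Every other trial at which $j$ is small belongs to a *stretch* for $j$. A stretch begins either just after $j$ is chosen while small, or when $j$ passes from large to small. It ends at the next choice of $j$, if any. An action that has just become small has probability at least $1/3$. So the expected number of stretches, over all actions, is at most $4E\sum_t\rho_t$.

By (5), $p(j)h(j)^2\le K\sqrt{p(j)}$. While $j$ is not chosen, $\sqrt{p(j)}$ contracts in conditional mean by at least the factor $1-\mu/2$. Each stretch therefore contributes at most $KC$ in conditional expectation. It follows that $E\sum_tJ_t$ is negligible.

Outside duels there are two cases. If $\rho>1/C$, then $F\le1\le C\rho$. If there is one large action $i$, then $u(i)^2=(\sum_{j\ne i}u(j))^2\le\rho J$, so $F\le4J$. The total information outside duels is thus negligible.

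*Step 4: information in duels.* Put $y(j)=p(j)-\frac12$ and $v=u-y$. By (6), $v'=(1-\gamma)v-\gamma y'$, and so

$$v'(j)^2\le(1-\gamma)v(j)^2+\gamma\, y'(j)^2 .$$

At a duel, let $Y$ and $Z$ be the sums of $y(j)^2$ and of $v(j)^2$ over the two large actions. At other trials put $Y=Z=0$. By (5), $Z\le5$.

Consecutive duels involve the same two large actions. If a non-duel is followed by a duel, two actions already have probability at least $1/3$, and (16) gives $C\rho\ge c$. In all cases, then,

$$Z'\le(1-\gamma)Z+(b/C)\,Y'+KC\rho .$$

Taking expectations and summing shows that $E\sum_tZ_t$ is at most $K\,E\sum_tY_t$ plus a negligible term. By (17), $E\sum_tY_t\le KC^{-2}e^{\kappa C}$. At a duel $F\le J+5(Y+Z)$, and (i) follows.

**Part (ii).** We first note a consequence of (6). Suppose there are two actions, both of probability at least $\eta$, and the payoff is at least $a$. Then $|u'(1)/(1-\gamma)-u(1)|\ge\eta\mu$, and so

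$$F+F'\ge u(1)^2+u'(1)^2\ge c\,\eta^2/C^2. \tag{18}$$

Let $x_t=\min(p_t(1),p_t(2))$. Since $|u|\le1$, the experimenter's probabilities are within $2/C$ of the subject's. When $x_t<\frac12-(2+b)/C$, the less probable action therefore pays $b$, and it remains the less probable one after the trial. So (15) applies. Otherwise $\psi_-(x_t)$ and $\psi_-(x_{t+1})$ are both at most $Ke^{-\kappa C}$. In either case

$$E_t\Delta\psi_-(x_t)\le-(c/C)\,x_t\,\psi_-(x_t)+Ke^{-\kappa C}. \tag{19}$$

In particular $E\psi_-(x_t)\le K(t+1)e^{-\kappa C}$. Take $T=\lfloor c_2e^{\kappa C}\rfloor$ with $c_2$ small. Since $\psi_-\ge c$ on $[0,1/C]$, we get $\Pr(x_t\le1/C)\le\frac12$ for $t<T$.

Summing (19) also gives $\sum_{t<T}E[x_t\psi_-(x_t)]\le KC$. So the expected number of $t<T$ with $1/C<x_t<1/4$ is at most $KC^2e^{C\Theta(1/4)}=o(T)$. The expected number with $x_t\ge1/4$ is therefore at least $T/3$. Now (18) gives $I\ge cT/C^2$. ◊

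### Proof of Theorem 4

Let $x=p_t(1)$, and let $k$ be the current window count. Put

$$n_t=\sum_{i=1}^w(w+1-i)\,\mathbf 1\{A_{t-i}=1\},\qquad X=x\,\big(C-(b+1)n_t\big).$$

Then $X=Cx+O(1)$ and $\Delta n=w\mathbf 1\{A_t=1\}-k$. Hence

$$E_t\Delta X=x\Big[(1-x)\big(\Phi_1(k)-\Phi_2(k)\big)+(b+1)(k-wx)+O(1/C)\Big].$$

There is a constant $\eta\in(0,\frac12)$ such that the bracket is at least $c$ whenever $x\le\eta$ and $C$ is large. For $k=0$ this follows from $\Phi_1(0)>\Phi_2(0)$. For $k\ge1$ it follows from $(b+1)k-b\ge1$. Also $|\Delta X|\le K$ and $E_t(\Delta X)^2\le Kx$. For a small constant $\varepsilon$, therefore, $e^{-\varepsilon X}$ has nonpositive drift while $x\le\eta$.

When $x$ enters $(0,\eta]$, it does so at a point no lower than $\eta-b/C$. By optional stopping, it then falls below $\eta/2$ before returning above $\eta$ with probability at most $Ke^{-\varepsilon\eta C/2}$. The same argument applies to action 2. A union bound over entrance times gives a constant $c_3>0$ such that, with probability at least $1-e^{-c_3C}$,

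$$\min(p_t(1),p_t(2))\ge\eta/2\qquad\text{for all }t\le e^{c_3C}. \tag{20}$$

With (18), this proves $I\ge e^{cC}$.

For the estimator, take a grid of mesh $1/T$ in $[C_*,2C_*]$. For each grid point $\tilde C$, compute $\tilde p_t$ from the record by (1). Let $\hat C$ minimize

$$\mathcal L(\tilde C)=\sum_{t<T}\big(\mathbf 1\{A_t=1\}-\tilde p_t(1)\big)^2 .$$

Write $d_t=\tilde p_t(1)-p_t(1)$ and $\xi_t=\mathbf 1\{A_t=1\}-p_t(1)$. Then

$$\mathcal L(\tilde C)-\mathcal L(C)=\sum_{t<T}\big(d_t^2-2d_t\xi_t\big).$$

Hoeffding's lemma gives $E_te^{2d_t\xi_t}\le e^{d_t^2/2}$. The grid has at most $e^{KC}$ points. By Markov's inequality and a union bound, with probability at least $1-e^{-C}$ every grid point satisfies

$$\mathcal L(\tilde C)-\mathcal L(C)\ge\tfrac12\sum_{t<T}d_t^2-KC .$$

The grid point nearest to $C$ has $|d_t|\le1/(C_*T)$ by (5), so its excess loss is at most $1$. Hence $\sum_{t<T}d_t^2\le KC$ at $\tilde C=\hat C$.

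On the other hand,

$$d_{t+1}=(1-\tilde\gamma_t)\,d_t+(\tilde\gamma_t-\gamma_t)\,\xi_t,\qquad|\tilde\gamma_t-\gamma_t|\ge c\,|\tilde C-C|/C^2 .$$

On the event (20) we have $|\xi_t|\ge\eta/2$, and so $d_t^2+d_{t+1}^2\ge c(\tilde C-C)^2/C^4$. Summing over $t<T-1$ gives $T(\hat C-C)^2\le KC^5$. ◊

## REFERENCES

Arthur, W.B. 1990. "A Learning Algorithm that Mimics Human Learning." Stanford University and Santa Fe Institute.

Aubert, J., L. Lehéricy and P. Reynaud-Bouret. 2023. "On the Convergence of the MLE as an Estimator of the Learning Rate in the Exp3 Algorithm." *International Conference on Machine Learning.* arXiv:2305.06660.

Ewens, W.J. 2004. *Mathematical Population Genetics I.* 2nd ed. New York: Springer.

Fisher, R.A. 1930. *The Genetical Theory of Natural Selection.* Oxford: Clarendon Press.

Guo, W., K.K. Agrawal, A. Grover, V. Muthukumar and A. Pananjady. 2021. "Learning from an Exploring Demonstrator: Optimal Reward Estimation for Bandits." arXiv:2106.14866.

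Hopkins, E. and M. Posch. 2005. "Attainability of Boundary Points under Reinforcement Learning." *Games and Economic Behavior*, 53, 110–125.

Kingman, J.F.C. 1982. "The Coalescent." *Stochastic Processes and their Applications*, 13, 235–248.

Lamberton, D. and G. Pagès. 2005. "How Fast Is the Bandit?" arXiv:math/0510351.

Lamberton, D., G. Pagès and P. Tarrès. 2004. "When Can the Two-Armed Bandit Algorithm Be Trusted?" *Annals of Applied Probability*, 14, 1424–1454.

Norman, M.F. 1968. "On the Linear Model with Two Absorbing Barriers." *Journal of Mathematical Psychology*, 5, 225–241.

Norman, M.F. 1971. "Slow Learning with Small Drift in Two-Absorbing-Barrier Models." *Journal of Mathematical Psychology*, 8, 1–21.

Salmon, T.C. 2001. "An Evaluation of Econometric Models of Adaptive Learning." *Econometrica*, 69, 1597–1628.

Tsybakov, A.B. 2009. *Introduction to Nonparametric Estimation.* New York: Springer.

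Wilson, R.C. and A.G.E. Collins. 2019. "Ten Simple Rules for the Computational Modeling of Behavioral Data." *eLife*, 8, e49547.
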